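\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cx}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\lmd}{\lambda}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\cv}[1]{\operatorname{conv}(#1)}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fj}{\mathfrak{j}}
\newcommand{\mv}{\mathbf{m}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Convex Hulls of Quadratically Parameterized Sets With One Nonsingular
Constraint, and a New Case of Hilbert's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If $T\subseteq\re^n$ is defined by one quadratic constraint, the closed convex
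hull of every quadratic image of $T$ is known to be a projection of a
spectrahedron. We study one constraint $g=0$ or $g\ge0$ of degree at least three,
assuming that $g$ defines a nonsingular complex projective hypersurface, that
$T\neq\emptyset$, and that $T$ is compact in the inequality case. For every
$n\ge5$, we prove that the closed convex hull of $\{(x,xx^T):x\in T\}$ is never a
projection of a spectrahedron. The number five comes from a new case of Hilbert's
theorem: all nonnegative polynomials in $d$ variables with leading form $\|y\|^4$
are sums of squares if and only if $d\le3$. We also show that five is the exact
threshold for the underlying local problem. Near a general point of definite
curvature, one semidefinite program certifies all nearly osculating quadratics
that are nonnegative on $g=0$ when $n=4$, and none does when $n\ge5$. The global
problem for $n=4$ is not settled here.
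\end{abstract}

\section{Introduction}

Let $T\subseteq\re^n$ be a semialgebraic set, and let
\[
V=\{(f_1(x),\ldots,f_m(x)):\,x\in T\}
\]
for quadratic polynomials $f_i$. We ask when $\overline{\cv V}$ is a {\it
spectrahedral shadow}, i.e., a projection of a set defined by a linear matrix
inequality. This holds for all choices of the $f_i$ if and only if it holds for
\[
\mc C(T)=\overline{\operatorname{conv}}\,\{(x,xx^T):\,x\in T\}.
\]
In that case a single semidefinite program, with a varying objective, minimizes
every quadratic function over $T$. By duality, an equivalent condition is that
the cone $P(T)$ of quadratic polynomials nonnegative on $T$ is a spectrahedral
shadow. Here we use that closures and dual cones of spectrahedral shadows are
spectrahedral shadows (cf.\ \cite{Sch}).

Nie \cite{Nie} proved that $\mc C(T)$ is the closure of the first order moment
relaxation whenever $T$ is given by a single quadratic equation or inequality.
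The conjecture of Helton and Nie \cite{HN} predicted that some larger relaxation
would be exact for every $T$. Scheiderer proved this for curves \cite{SchC} and
disproved the conjecture in general \cite{Sch}. Bodirsky, Kummer and Thom
\cite{BKT} showed that copositive cones of size at least five are not
spectrahedral shadows, and Nishijima \cite{Nis} extended this to symmetric cones
of rank at least five. These last examples rest on the corners of the domain.
They do not tell what happens for one smooth constraint.

In this paper we show that, in five or more variables, Nie's theorem extends to
no nonsingular constraint of higher degree, whatever semidefinite relaxation is
used. Nonsingularity is meant over $\cx$ and includes the points at infinity, and
for an inequality we assume that $T$ is compact (Theorem~\ref{thm:main}).

The main case is that of a locally convex hypersurface. Under magnification, the
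quadratic functions on it turn into polynomials
\begin{equation}\label{eq:model}
\|y\|^4+(\text{terms of degree at most three}),\qquad y\in\re^d,\quad d=n-1 .
\end{equation}
Hilbert \cite{Hil} found nonnegative quartic polynomials in three variables that
are not sums of squares (SOS). We prove that none of them has the form
\eqref{eq:model}. For $d\ge4$, in contrast, every cubic form transversal to
$\|y\|^2$ occurs, modulo $\|y\|^2$, in a counterexample (Section~2). The second
fact gives the result for $n\ge5$ (Section~3). Its proof uses only small
ellipsoids that nearly osculate the hypersurface. For $n=4$ we deduce from the
first fact that, near a general point of definite curvature, all such ellipsoids
that do not cross the hypersurface have SOS certificates of one fixed degree
(Section~4). So the local obstruction begins exactly at $n=5$. We do not decide
which hypersurfaces in $\re^4$ have a representable $\mc C(T)$.

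The polynomials \eqref{eq:model} also arise in third order tensor methods
\cite{Nes}. The closest earlier results on them that we know are the sufficient
conditions for being SOS of Zhu and Cartis \cite{ZC}, and Hildebrand's
semidefinite description of the cubics nonnegative on the two-sphere \cite{Hd}.
Our proof for $d=3$ rests on Blekherman's description of the boundary of the SOS
cone \cite{Ble}. The construction for $d\ge4$ is in the spirit of Hilbert's. The
magnification argument is a weighted form of Scheiderer's \cite{Sch}.

\bigskip
{\it Notations.} We write $J(y)=y_1^2+\cdots+y_d^2$, also for complex $y$. A dot
denotes the standard bilinear product, and $\bullet$ the Frobenius product. The
norm of a polynomial is any fixed norm of its coefficients. The relation
$A\lesssim B$ means $A\le CB$ with a constant $C$ independent of the varying
data. As in \cite{Nie},
\[
S(g)=\{x\in\re^n: g(x)\ge0\},\qquad E(g)=\{x\in\re^n: g(x)=0\}.
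\]
We call $g$ {\it nonsingular} if the gradient of its homogenization vanishes only
at the origin of $\cx^{n+1}$.

\section{Quartics with a Euclidean leading form}

Suppose $F$ is a polynomial on $\re^d$ with leading form $J^2$. Call a real cubic
form $c$ {\it transversal} if $\nabla J$ and $\nabla c$ are linearly independent
at every nonzero complex solution of $J=c=0$. A general cubic form is
transversal.

\begin{theorem}\label{thm:hil}
\begin{itemize}
\item[(i)] If $d\le3$, every nonnegative polynomial with leading form $J^2$ is
SOS.
\item[(ii)] If $d\ge4$ and $c$ is transversal, there are polynomials
$\alpha,\beta$ with $\deg\alpha\le1$ and $\deg\beta\le2$ such that
$(J+\alpha)^2-c-\beta$ is positive on $\re^d$ and is not SOS.
\end{itemize}
\end{theorem}

Part (i) needs a known theorem and a normal form.

\begin{theorem}[\cite{Ble}; see also {\cite[Lemma~2.3, Proposition~3.5]{BSV}}]
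\label{thm:ble}
A positive definite quartic form in four variables that lies on the boundary of
the SOS cone is the sum of the squares of four real quadratic forms having no
common zero in $\PP^3(\cx)$.
\end{theorem}

\begin{lemma}\label{lem:gram}
Let $s$ be a vector of quadratic forms on $\re^3$ with $\|s\|^2=J^2$. After an
orthogonal change of coordinates,
\[
s=\sum_i v_iy_i^2+\sum_{i<j}w_{ij}y_iy_j ,
\]
where the $v_i$ are unit vectors, $\|w_{ij}\|=\|v_i-v_j\|$, and the $w_{ij}$ are
orthogonal to one another and to $v_1,v_2,v_3$.
\end{lemma}

\begin{proof}
Write $s(y)=B(yy^T)$ with $B$ linear on symmetric matrices. The quadratic form
$\|B(Y)\|^2-(\operatorname{tr}Y)^2$ vanishes on matrices of rank one, so it is a
combination of $2\times2$ minors. Thus it equals $A\bullet\operatorname{adj}(Y)$
for a symmetric $A$. Diagonalize $A$ orthogonally and compare coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hil}]
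(i) For $d\le2$ this is Hilbert's theorem. Let $d=3$, and suppose $F\ge0$ is not
SOS. The polynomial $(1+J)^2$ is interior to the SOS cone, so $F+\tau(1+J)^2$
lies on the boundary for some $\tau>0$. Its homogenization is positive definite.
Restricting the forms of Theorem~\ref{thm:ble} to the plane at infinity, we get
$J^2=\|s\|^2$, where $s$ has four entries with no common zero in $\PP^2(\cx)$.

Apply Lemma~\ref{lem:gram}. If $v_1,v_2,v_3$ were distinct, they would span at
least a plane, and the $w_{ij}$ would span three further dimensions. This is
impossible in $\re^4$. So we may assume $v_2=v_3$. Then $w_{23}=0$ and
$s(0,1,\sqrt{-1})=0$, a contradiction.

(ii) It suffices to find a nonnegative, non-SOS polynomial
\begin{equation}\label{eq:shape}
F=J^2+c+J\cdot(\text{linear form})+(\text{quadratic polynomial})
\end{equation}
for some nonzero multiple of $c$. Indeed, a dilation of $y$ multiplies $c$ by any
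nonzero number, and adding a small constant makes $F$ positive and keeps it
non-SOS. We may also assume $d=4$. By Bertini's theorem, $c$ stays transversal on
a general real subspace of dimension four. A positive example there extends to
$\re^d$ if we add a large multiple of the squared distance to the subspace.

{\it Choice of coordinates.} The curve $C=\{J=c=0\}\subset\PP^3(\cx)$ is smooth,
irreducible and not planar. For $\zeta\in C$, let $W$ be the real plane spanned
by the real and imaginary parts of $\zeta$. Define the real linear map
\[
\kappa:W^\perp\to\cx,\qquad \kappa(v)=\nabla c(\zeta)\cdot v .
\]
It is nonzero by transversality. The tangent line of $C$ is spanned by $\zeta$
and the kernel of $\kappa$ in $W^\perp\otimes\cx$.

If $\kappa$ is not injective, the tangent line meets its conjugate. Suppose this
happens along a whole holomorphic arc $\zeta(\tau)$. Then
$\det(\zeta(\tau),\zeta'(\tau),\overline{\zeta(\tau')},\overline{\zeta'(\tau')})$
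vanishes for $\tau=\tau'$, hence identically. So all tangents along the arc meet
one fixed line. The projection from that line is then constant, and $C$ is
planar, a contradiction. If $\kappa$ is a similarity, the tangent line lies in
the quadric $J=0$. This happens at only finitely many points, as $C$ is not a
ruling.

So we can choose $\zeta$ such that $\kappa$ has two distinct positive singular
values. Use the singular vectors as the $t$- and $e$-axes, and choose orthonormal
coordinates $w=(w_1,w_2)$ on $W$ with $\zeta=(1,\sqrt{-1})$. After rotating $w$
and scaling $c$, we have
\begin{equation}\label{eq:kappa}
\partial_tc(\zeta)=-16,\qquad \partial_ec(\zeta)\in\sqrt{-1}\,\re,\qquad
|\partial_ec(\zeta)|>16 .
\end{equation}

{\it The hyperplane $e=0$.} Put $J_0=t^2+\|w\|^2$. As $c(\zeta)=0$, there is a
linear form $\ell(t,w)$ with
\[
c|_{e=0}\equiv-8t(w_1^2-w_2^2)+4t^2\ell \pmod{J_0}.
\]
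Define
\[
q_1=t^2-\|w\|^2+\ell+\gamma,\quad q_2=2(t-1)w_1-2\theta w_2,\quad
q_3=2\theta w_1+2(t+1)w_2 .
\]
Then $F_0=q_1^2+q_2^2+q_3^2$ has the shape \eqref{eq:shape} on $e=0$. Choose
$\theta\in[0,1)$ so that the minimizer of $q_1(t,0)$ differs from $\pm\sigma$,
where $\sigma=\sqrt{1-\theta^2}$. Then choose $\gamma$ so that $q_1(t,0)$ has two
distinct real roots and is positive at $\pm\sigma$.

The set $q_2=q_3=0$ consists of the axis $w=0$ and two nonparallel lines that
meet the axis and lie in the planes $t=\pm\sigma$. Each of the three lines
carries two real zeros of $q_1$. Together with $\zeta$ and $\bar\zeta$ at
infinity, these are all the common zeros of $q_1,q_2,q_3$. By B\'ezout's theorem
the eight zeros are simple, so $F_0$ has six nondegenerate real zeros. They are
not coplanar and no four are collinear, so they impose independent conditions on
quadratic polynomials. Those vanishing at the six points are therefore spanned by
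$q_1,q_2,q_3$ and
\[
q_4=w_2q_2-w_1q_3=-4w_1w_2-2\theta\|w\|^2 .
\]
For a quadratic polynomial $q$, let $q(\zeta)$ be the value of its quadratic
part. Then $q_i(\zeta)=0$ for $i\le3$, and $q_4(\zeta)=-4\sqrt{-1}$.

{\it The example.} The quadratic parts of $q_1,\ldots,q_4$, together with $J_0$,
span the real quadratic forms that are purely imaginary at $\zeta$. By
\eqref{eq:kappa}, some $q\in\operatorname{span}(q_1,\ldots,q_4)$ has quadratic
part congruent to $\partial_ec|_{e=0}$ modulo $J_0$. So there is a linear form
$\ell'$ such that, for every $N$,
\[
F=F_0+eq+e^2(2J_0+e^2+\ell'+N)
\]
has the shape \eqref{eq:shape}. The quotient $q^2/F_0$ is bounded, so $F\ge0$ for
large $N$.

Suppose $F=\|s^0+es^1+e^2s^2\|^2$, where $s^k$ is a vector of polynomials in
$(t,w)$ of degree at most $2-k$. The entries of $s^0$ lie in
$\operatorname{span}(q_1,\ldots,q_4)$. Their values at $\zeta$ are purely
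imaginary and their squares sum to $0$, so $q_4$ does not occur. The products
$q_iq_j$ with $i\le j\le3$ are linearly independent. Hence, after an orthogonal
transformation, $s^0=(q_1,q_2,q_3,0,\ldots)$.

The coefficient of $e$ gives $2s^0\cdot s^1=q$. So the linear parts of
$s^1_1,s^1_2,s^1_3$ form a syzygy of $(t^2-\|w\|^2,2tw_1,2tw_2)$. Every such
linear syzygy equals $\vartheta(0,w_2,-w_1)$ for some $\vartheta\in\re$. Thus
$q-2\vartheta q_4\in\operatorname{span}(q_1,q_2,q_3)$, and
$|q(\zeta)|=8|\vartheta|$.

The coefficient of $e^4$ gives $\|s^2\|=1$. The coefficient of $e^2$ shows that
$\|s^1\|^2+2s^0\cdot s^2$ has quadratic part $2J_0$. Evaluating this part at
$t=0$, $\|w\|=1$ gives $\vartheta^2\le4$. So
$|\partial_ec(\zeta)|=|q(\zeta)|\le16$, contrary to \eqref{eq:kappa}.
\end{proof}

\begin{exm}
Let $b>16$. By the above proof,
\begin{multline*}
(t^2-w_1^2-w_2^2-\tfrac14)^2+4(t-1)^2w_1^2+4(t+1)^2w_2^2\\
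+b\,e\,w_1w_2+e^2(2t^2+2w_1^2+2w_2^2+e^2+N)
\end{multline*}
is nonnegative for large $N$ and is SOS for no $N$. Its leading form is
$(t^2+w_1^2+w_2^2+e^2)^2$. \qed
\end{exm}

\section{One constraint in five or more variables}

Suppose $T$ is defined by a nonsingular polynomial $g$. If $\deg g\le2$, then
$\mc C(E(g))$ and $\mc C(S(g))$ are spectrahedral shadows by
\cite[Theorem~2.1]{Nie}. The converse is as follows.

\begin{theorem}\label{thm:main}
Let $n\ge5$, and let $g$ be nonsingular of degree at least three. Then $\mc C(T)$
is not a spectrahedral shadow in either of the following cases:
\begin{itemize}
\item[(i)] $T$ is a semialgebraic subset of $E(g)$ of dimension $n-1$, for
instance $T=E(g)\ne\emptyset$;
\item[(ii)] $T=S(g)$ is nonempty and compact.
\end{itemize}
\end{theorem}

The link with sums of squares is provided by a theorem of Scheiderer.

\begin{theorem}[{\cite[Proposition~3.2]{Sch}}]\label{thm:sch}
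Let $\mc K$ be a convex cone of polynomials of bounded degree that are
nonnegative on a semialgebraic set $T$. If $\mc K$ is a spectrahedral shadow,
there is a finite dimensional space $U$ of semialgebraic functions on $T$ such
that every $f\in\mc K$ is, on $T$, a sum of squares of elements of $U$.
\end{theorem}

To get this form, apply the cited result to the dual cone of $\mc K$, which
contains the evaluations at points of $T$, and compose with a semialgebraic
section.

\begin{lemma}\label{lem:blow}
In Theorem~\ref{thm:sch}, let $T$ be an analytic manifold. There is a dense open
set $\Omega\subseteq T$ with the following property. Let
$\gamma:(\re^k,0)\to\Omega$ be an analytic germ, and let $a_1,\ldots,a_k$ be
positive integers. If $f_\eps\in\mc K$ and
\[
\lim_{\eps\downarrow0}f_\eps\big(\gamma(\eps^{a_1}y_1,\ldots,\eps^{a_k}y_k)\big)
=F(y)\qquad\text{for all }y\in\re^k,
\]
then $F$ is an SOS polynomial.
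\end{lemma}

\begin{proof}
Let $\Omega$ be a dense open set on which the elements of $U$ are analytic.
Choose a basis of the germs $U\circ\gamma$ whose weighted initial forms are
linearly independent. Dilate each basis element and divide it by the matching
power of $\eps$. This gives a vector $h_\eps$ that converges to the vector $h_0$
of initial forms. The expression under the limit equals $h_\eps^TG_\eps h_\eps$
with $G_\eps\succeq0$. Evaluation at points where the values of $h_0$ form a
basis shows that $G_\eps$ is bounded. A limit point $G\succeq0$ gives
$F=h_0^TGh_0$.
\end{proof}

At $p\in E(g)$, choose affine coordinates $x=(y,u)\in\re^{n-1}\times\re$ centered
at $p$ in which $E(g)$ is locally a graph
\begin{equation}\label{eq:graph}
u=Q(y)+c(y)+O(\|y\|^4),
\end{equation}
with $Q$ a quadratic form and $c$ a cubic form. Call $p$ {\it ordinary} if $Q$ is
nondegenerate and $\nabla Q,\nabla c$ are independent at every nonzero complex
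solution of $Q=c=0$. The next lemma is in the spirit of Landsberg's results on
osculating lines \cite{Lan}.

\begin{lemma}\label{lem:ord}
If $n\ge4$ and $g$ is nonsingular of degree at least three, then all points of
$E(g)$ outside a proper subvariety of the hypersurface are ordinary.
\end{lemma}

\begin{proof}
We work on the complex hypersurface, which is irreducible. Its Gauss map is given
by forms of degree $\deg g-1$ without common zeros. So this map is finite, and
$Q$ is nondegenerate at a general point.

Suppose the second condition fails at a general point. On a small open set we can
then choose an offending tangent vector $e=e(p)$ holomorphically. We have
$g(p+se)=O(s^4)$. Shrink the set so that the order $k\in[4,\infty]$ of
$g(p+se)$ in $s$ is constant. Write the row vector $\nabla g(p+se)$ as
$N(s)=N_0+sN_1+s^2N_2+\cdots$. On the tangent space $H=\ker N_0$, the assumption
says that $N_2$ is a multiple of $N_1\neq0$. Also $N_1e=0$.

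Differentiating with respect to $p$ in a direction $v\in H$ gives
\[
N(s)(v+s\,\partial_ve)=O(s^k).
\]
Fix $\nu$ with $N_0\nu=1$. The coefficient of $s$ shows that
$\partial_ve=Bv-(N_1v)\nu$ for an endomorphism $B$ of $H$. Hence, on $H$,
\[
\frac{N(s)}{N(s)\nu}=sN_1(I+sB)^{-1}+O(s^k).
\]
The coefficient of $s^2$ on the left is a multiple of $N_1$. So $N_1B=\tau N_1$
for a scalar $\tau$, and the right side is $sN_1/(1+\tau s)+O(s^k)$. It follows
that $\frac{d}{ds}g(p+se)=N(s)e=O(s^k)$, which forces $k=\infty$.

Thus the line $p+se$ lies in the hypersurface, and along it the homogeneous
gradient $(-N(s)p,N(s))$ is proportional to a vector that is affine in $s$. This
is impossible for forms of degree $\deg g-1\ge2$ without common zeros.
\end{proof}

Now let $p$ be an ordinary point at which $Q$ is definite. Normalize $Q=J$, so
that $c$ is transversal. For $\delta>0$, let $\mc F_\delta$ be the set of those
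quadratic polynomials
\begin{equation}\label{eq:osc}
f=(u+\alpha(y))^2-\lmd\,\big(u-J(y)+\beta(y)\big)
\end{equation}
with $\deg\alpha\le1$, $\deg\beta\le2$, $\|\alpha\|,\|\beta\|\le\delta$ and
$0<\lmd\le\delta$ that are nonnegative on $E(g)$. We call the polynomials
\eqref{eq:osc} {\it nearly osculating}, since $u=J(y)$ is an osculating quadric.
Completing the square shows that the ellipsoids $\{f\le0\}$ shrink uniformly to
$p$ as $\delta\to0$.

\begin{pro}\label{pro:local}
Let $n\ge5$, let $p$ be an ordinary point with $Q=J$, and let $T$ be a
semialgebraic open neighborhood of $p$ in $E(g)$. For $\delta>0$, no convex cone
$\mc K$ with $\mc F_\delta\subseteq\mc K\subseteq P(T)$ is a spectrahedral
shadow.
\end{pro}

\begin{proof}
Suppose $\mc K$ is one, and take $\Omega$ from Lemma~\ref{lem:blow}. Points near
$p$ are ordinary. Coordinates \eqref{eq:graph} with $Q=J$ at such a point are
obtained by a small affine change of $y$ and by adding a small affine function of
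$y$ to $u$. This preserves the form \eqref{eq:osc}. So, after decreasing
$\delta$, we may assume $p\in\Omega$.

Take $F=(J+\alpha)^2-c-\beta$ from Theorem~\ref{thm:hil}(ii), and set
\[
f_\eps=\big(u+\eps^2\alpha(y/\eps)\big)^2
-\eps\big(u-J(y)+\eps^3\beta(y/\eps)\big).
\]
On the graph \eqref{eq:graph},
\[
f_\eps=\eps^4F(y/\eps)+O\big((\eps+\|y\|)^5\big),\qquad
(\eps+\|y\|)^4\lesssim\eps^4F(y/\eps).
\]
So $f_\eps>0$ on a fixed neighborhood of $p$ in $E(g)$ when $\eps$ is small.
Since $\{f_\eps\le0\}$ shrinks to $p$, we get $f_\eps\in\mc F_\delta$.
Lemma~\ref{lem:blow}, applied to $\eps^{-4}f_\eps$, shows that $F$ is SOS, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $P(T)$ is a spectrahedral shadow.

(i) The set $T$ contains a nonempty semialgebraic open subset of $E(g)$. Apply
Lemma~\ref{lem:blow} to this subset with $\mc K=P(T)$, and choose an ordinary
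point $p\in\Omega$. If $Q$ is definite, Proposition~\ref{pro:local} gives a
contradiction.

Let $Q$ be indefinite. Its real zeros are Zariski dense in its complex zeros, so
there is a real $e$ with $Q(e)=0\ne c(e)$. Choose $e'$ that is $Q$-orthogonal to
$e$ and has $Q(e')\ne0$. Write $y=se'+te+y'$, with $y'$ in a complementary
subspace. Give $s,t$ the weights $3,2$. After scaling $u$ and $t$, the graph over
$y'=0$ is $u=s^2-t^3+(\text{higher weight})$. Put
\[
f_\eps=2(u/\eps^6)^2+(s/\eps^3)^2+(t/\eps^2+2)^2-1+N_\eps\|y'\|^2 .
\]
On the disc $s^2+(t+2)^2\le1$ we have $s^2-t^3\ge1$. So, for small $\eps$, the
compact set $\{f_\eps\le0,\,y'=0\}$ misses $E(g)$, and $f_\eps\in P(E(g))$ for
large $N_\eps$. By Lemma~\ref{lem:blow},
\[
2(s^2-t^3)^2+s^2+(t+2)^2-1
\]
is SOS. Substituting $(s,t)=(\tau^3,\tau^2)$, we find that
$\tau^6+\tau^4+4\tau^2+3$ is a sum of squares of combinations of
$1,\tau^2,\tau^3$. Its Gram matrix in this basis is unique and has the principal
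minor $3\cdot1-2^2<0$, a contradiction.

(ii) Consider the points of $E(g)$ near a point of $T$ farthest from the origin.
At each of them the curvature is definite, $T$ lies locally on the convex side,
and the tangent hyperplane supports $T$ at that point only. Choose such a point
$p$ that is ordinary and lies in the set $\Omega$ given by Lemma~\ref{lem:blow}
for $E(g)$ and $\mc K=P(T)$. Normalize $Q=J$.

Theorem~\ref{thm:hil}(ii), applied to $-c$, gives a positive non-SOS polynomial
$F=(J+\alpha)^2+c+\beta$. Adding a constant to $\alpha$ and adjusting $\beta$, we
may assume $J/2+\alpha\ge0$. Put
\[
f_\eps=\big(u+\eps^2\alpha(y/\eps)\big)^2
+\eps\big(u-J(y)+\eps^3\beta(y/\eps)\big).
\]
As before, $f_\eps>0$ on a fixed neighborhood of $p$ in $E(g)$. It is increasing
in $u$ for $u\ge J/2$, so it is positive on a fixed neighborhood of $p$ in $T$.
On the rest of $T$ it converges uniformly to $u^2$, which is bounded away from
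zero there. Hence $f_\eps\in P(T)$ for small $\eps$, and Lemma~\ref{lem:blow}
gives a contradiction.
\end{proof}

\begin{exm}
For the ball $T=\{x_1^4+\cdots+x_5^4\le1\}$, and for its boundary, $\mc C(T)$ is
not a spectrahedral shadow. The same holds for general quartic perturbations of
the Euclidean sphere in $\re^5$, however small. \qed
\end{exm}

\begin{exm}
Let $V$ be parameterized over $\re^d$ by $\|y\|^4$ and all monomials of degrees
one, two and three. Then $\overline{\cv V}$ is a spectrahedral shadow if and only
if $d\le3$. For $d\le3$, the dual cone consists of SOS polynomials by
Theorem~\ref{thm:hil}(i). For $d\ge4$, apply Lemma~\ref{lem:blow} to
$F((y-p)/\eps)$, with $F$ from Theorem~\ref{thm:hil}(ii). \qed
\end{exm}

\section{One constraint in four variables}

Suppose now that $n=4$ and $g$ is nonsingular of degree at least three. Then the
opposite of Proposition~\ref{pro:local} holds.

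\begin{theorem}\label{thm:four}
Let $p\in E(g)\subset\re^4$ be an ordinary point with $Q=J$. There are
$\delta,r>0$ and an integer $N$ such that every $f\in\mc F_\delta$ has a
representation
\begin{equation}\label{eq:cert}
f=\sigma_0+\sigma_1(r^2-\|x\|^2)+\sigma_2\,g
\end{equation}
with $\sigma_0,\sigma_1$ SOS and all $\deg\sigma_i\le N$. Moreover, for small
$\delta$, some convex cone $\mc K$ with
$\mc F_\delta\subseteq\mc K\subseteq P(E(g))$ is a spectrahedral shadow.
\end{theorem}

Theorem~\ref{thm:hil}(i) does not apply directly, because of the higher order
terms in \eqref{eq:graph}. A change of coordinates removes all of them except
one, and a fixed point argument removes the last. This gives a sum of squares of
analytic functions, which we then turn into a polynomial identity. The last
step follows the local-to-global approach of \cite{SchC}. We need three lemmas.

\begin{lemma}\label{lem:jac}
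Let $c$ be a transversal cubic form in $z\in\re^3$, and let $\fj$ be the ideal
generated by the entries of $z\times\nabla c$ and $Jz$. Then $\fj$ contains all
forms of degree at least five. Its quartic part is the kernel of a nonzero
functional $\chi$. The bilinear form $\chi(qq')$ is nondegenerate on the five
dimensional space of quadratic forms modulo $J$.
\end{lemma}

\begin{proof}
Parameterizing the conic $J=0$ identifies $\cx[z]/(J)$ with the even part of
$\cx[s,t]$, and $c$ with a sextic having simple roots. The entries of
$z\times\nabla c$ span the same space as $sc_t$, $tc_s$ and $sc_s-tc_t$. In even
degrees at least eight, the ideal they generate agrees with $(c_s,c_t)$. The
quotient $\cx[s,t]/(c_s,c_t)$ is a complete intersection of two quintics, so it
is Gorenstein with socle in degree eight. All claims follow.
\end{proof}

We apply $\chi$ to any power series through its quartic part. Let $\mv(z)$ be the
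vector of the nine monomials of degrees one and two.

\begin{lemma}\label{lem:est}
Let $L=J+l\cdot z$, with $\lmd>0$ and $\|l\|$ small. Let $\Pi$ be a polynomial of
bounded norm with terms of degrees two and three only, whose cubic part is close
to $-c$. Suppose $L^2+\lmd\Pi=\|s\|^2$, where $s=\Gamma\mv$, and put
$G=\Gamma^T\Gamma$.

Apply Lemma~\ref{lem:gram} to the quadratic part of $s$. Number the coordinates
so that $\eta_2=\|v_2-v_3\|$ is the smallest of the distances $\|v_i-v_j\|$,
$i<j$, and let $\eta_1$ be the largest. Put $v=v_3$ and
$\eps_i=\eta_i+\sqrt\lmd$. Write $s=vL+b$, and let $a$ be the linear part of $b$.
Then:
\begin{itemize}
\item[(i)] $\|a\|\lesssim\sqrt\lmd+\|l\|\eta_1$, \
$\|a|_{z_1=0}\|\lesssim\sqrt\lmd+\|l\|\eta_2$, \ and $\lmd\lesssim\eta_1^2$.
\item[(ii)] $b=\eps_1z_1b_1+\eps_2b_2$, where $b_1$ and $b_2=b|_{z_1=0}/\eps_2$
are bounded. Also, $v\cdot b$ is a combination of $\eps_1^2z_1^2$,
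$\eps_1\eps_2z_1$ and $\eps_2^2$ with bounded polynomial coefficients.
\item[(iii)] There is a bounded symmetric matrix $D$ with $\chi(\mv^TD\mv)=1$ and
$-CG\preceq\lmd D\preceq CG$, where $C$ is a constant.
\end{itemize}
\end{lemma}

\begin{proof}
The quadratic part of $b$ is
$h=(v_1-v)z_1^2+(v_2-v)z_2^2+\sum w_{ij}z_iz_j$. It satisfies
\[
\|h\|\lesssim\eta_1,\qquad \|h|_{z_1=0}\|\lesssim\eta_2,\qquad
2v\cdot h=-\|v_1-v\|^2z_1^2-\eta_2^2z_2^2 .
\]
The terms of degrees two and three in $2L\,v\cdot b+b\cdot b=\lmd\Pi$ are
\begin{align}
2(l\cdot z)(v\cdot a)+a\cdot a&=\lmd\Pi_2,\label{eq:d2}\\
2J\,(v\cdot a)+2(l\cdot z)(v\cdot h)+2h\cdot a&=\lmd\Pi_3.\label{eq:d3}
\end{align}

(i) By \eqref{eq:d3}, $\|v\cdot a\|\lesssim\lmd+\|l\|\eta_1^2+\eta_1\|a\|$.
Substituting this in \eqref{eq:d2} gives the first bound. The same computation on
$z_1=0$ gives the second, and also $\|v\cdot a|_{z_1=0}\|\lesssim\eps_2^2$. Since
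$\Pi_3$ stays away from the multiples of $J$, \eqref{eq:d3} gives
$\lmd\lesssim\eta_1^2+\eta_1\sqrt\lmd$, which is the third bound.

(ii) The coefficient of $z_1z_3^2$ in \eqref{eq:d3} shows that the coefficient of
$z_1$ in $v\cdot a$ is $O(\lmd+\eta_1\|a|_{z_1=0}\|)=O(\eps_1\eps_2)$. The rest
follows from the bounds above.

(iii) The vectors $w_{12},w_{13},v_1-v$ have length at least $\eta_1/2$. Let
$e_1,e_2,e_3$ be their normalizations. Since $|e_i\cdot v|\le\eta_1/2$, the
polynomials $q_i=e_i\cdot s/\eta_1$ are bounded. Modulo $J$, and up to factors in
$[1/2,1]$, their quadratic parts are $z_1z_2$, $z_1z_3$ and $z_1^2+\tau z_2^2$
with $|\tau|\le1$. These span a space of dimension three, on which a
nondegenerate bilinear form in five variables cannot vanish. By compactness, some
$\chi(q_iq_j)$ is bounded away from zero. Take $D$ to be the symmetric part of
$\Gamma^Te_ie_j^T\Gamma/(\eta_1^2\chi(q_iq_j))$.
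\end{proof}

To obtain uniform bounds we work with sequences, omit their index, and pass to
subsequences freely. Let $\mc A$ be the ring of sequences of real analytic germs
on $E(g)$ at $p$ that extend holomorphically to a common complex neighborhood and
converge uniformly there. A bar denotes the limit. By Montel's theorem, uniformly
bounded sequences may be treated as elements of $\mc A$. An element is a unit if
its limit is nonzero at $p$. The Morse lemma and Weierstrass division hold in
$\mc A$, because they are stable under uniform convergence. Let
$\mc R\subset\mc A$ be the subring given by convergent sequences of polynomials
in $x$ of bounded degree.

\begin{lemma}\label{lem:alg}
Suppose the limits of finitely many elements of $\mc A$ have no common complex
zero in a punctured neighborhood of $p$.
\begin{itemize}
\item[(i)] The ideal they generate contains monic polynomials
$\pi_i(x_i)\in\mc R$, $1\le i\le4$, whose limits are positive powers of $x_i$.
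\item[(ii)] The ideal $\fp=(\pi_1^5,\ldots,\pi_4^5)$ of $\mc R$ satisfies
$\mc A=\mc R+\fp\mc A$ and $\mc R\cap\fp\mc A=\fp$.
\item[(iii)] Let $\ell,\tau\in\mc R$, where $\bar\ell$ is a nonzero constant
multiple of $u$, $\bar\tau(p)=0$ and $d\bar\tau(p)\ne0$ on $E(g)$. Let
$\eps_1,\eps_2$ be convergent sequences of positive numbers, and let
$K=(\ell,\eps_1\tau,\eps_2)\subseteq\mc R$. Then $K^2\cap\fp K^2\mc A=\fp K^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The limits generate all monomials in $y$ of some degree $k\ge1$. Work in the
Banach algebra of absolutely convergent power series on a small polydisc. There,
each series is its Taylor polynomial of degree less than $k$ plus a combination
of the limits, with coefficients depending on it linearly and boundedly. By a
Neumann series, such a decomposition persists along the sequence and converges to
this one. So, modulo the ideal, $x_i$ acts on the monomials of degree less than
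$k$ by a matrix with nilpotent limit. Let $\pi_i$ be its characteristic
polynomial.

(ii) Weierstrass division by the $\pi_i^5$ gives the first claim. If $h\in\mc R$
lies in $\fp\mc A$, then $h=\sum h_i\pi_i^5+h_0g$ near $p$ in $\cx^4$, with
bounded $h_i$. We may replace $h_0$ by its polynomial remainder. Uniqueness of
the remainder then shows that $h-h_0g$ is a polynomial combination of the
$\pi_i^5$.

(iii) The six generators of $K^2$ are scalar multiples of monomials in $\ell$ and
$\tau$. Order them by decreasing scalar. Each pair satisfies an obvious binomial
relation over $\mc R$, normalized so that its larger scalar coefficient is one.
We claim that these generate all relations over $\mc A$.

Complete $\tau$ to local coordinates $(\tau,z_2,z_3)$. By Weierstrass division,
$\mc A$ is free with basis $1,z_2$ over the ring of convergent sequences of
germs in $(\ell,\tau,z_3)$. So it suffices to treat relations over that ring.
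Using the binomial relations, move every term to the first generator whose
monomial divides it. This takes finitely many bounded operations. The six
summands then have disjoint supports, so they vanish. This proves the claim.

Now let $h$ have coefficient vectors $H$ over $\mc R$ and $H'$ over $\fp\mc A$
with respect to the six generators. Then $H-H'$ is a combination of the binomial
relations. Reducing its coefficients modulo $\fp\mc A$, we find a relation $H''$
over $\mc R$ such that $H-H''$ has entries in $\mc R\cap\fp\mc A=\fp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
For the last assertion, let $\mc K$ consist of the quadratics that have a
representation \eqref{eq:cert} and are nonnegative for $\|x\|\ge r$. This is a
spectrahedral shadow by the S-lemma, and it contains $\mc F_\delta$ once $\delta$
is small.

A representation \eqref{eq:cert} gives one for every smaller $r$. So it suffices
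to show that every sequence $f_\nu\in\mc F_{1/\nu}$ has a subsequence with
representations \eqref{eq:cert} for fixed $r$ and $N$. We will find vectors
$\mathbf a,\mathbf b$ and a symmetric matrix $M$ over $\mc R$ such that
\begin{equation}\label{eq:goal}
f=\|\mathbf a\|^2+\mathbf b^T(I+M)\mathbf b,\qquad \bar M(p)=0 .
\end{equation}
This is enough. Indeed, $r^{|\kappa|}\pm x^\kappa$ has the form
$\sigma_0+\sigma_1(r^2-\|x\|^2)$ for every monomial $x^\kappa$. If
$M=\sum M_\kappa x^\kappa$, then $\sum\|M_\kappa\|r^{|\kappa|}\le1$ in the
operator norm for a small fixed $r$ and large $\nu$. So $I+M$ is a combination of
the $r^{|\kappa|}\pm x^\kappa$ with positive semidefinite coefficients. Finally,
a polynomial vanishing on $E(g)$ near $p$ is a multiple of $g$.

{\it Step 1: centering.} Since $\bar f=u^2$, the minimum of $f$ on a small closed
neighborhood of $p$ in $E(g)$ is attained at points $p_\nu\to p$. Subtracting
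this nonnegative minimum, we may assume $f(p_\nu)=0$ and $f\ge0$ on that
neighborhood. Put $\ell=u+\alpha-(u+\alpha)(p_\nu)$. Then
$f=\ell^2+\lmd_1\ell+\lmd(J+\beta_1)$, where $\lmd_1$ and the quadratic
polynomial $\beta_1$ tend to zero. Renaming $\max(\lmd,|\lmd_1|)$ as $\lmd$, we
get
\[
f=\ell^2+\lmd\varphi,\qquad \varphi\in\mc R,\qquad
\bar\varphi=t_1u+t_2J,\qquad t_2\ge0,\quad\max(|t_1|,t_2)=1 .
\]
On $E(g)$, both $\varphi$ and $d\varphi$ vanish at $p_\nu$, and the Hessian of
$\varphi$ there is nonnegative on $\ker d\ell$. Hence $t_1+t_2\ge0$.

Suppose $t_1+t_2>0$. Adding to $\varphi$ bounded scalar multiples of $g$ and
$g^2$, we can make $p_\nu$ a critical point in $\re^4$ with uniformly positive
definite Hessian. Taylor's formula then gives \eqref{eq:goal}. So we assume from
now on that $\bar\varphi=J-u=-c+O(\|y\|^4)$.

{\it Step 2: a reserve of squares.} By the Morse lemma there are coordinates
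$z\in\mc A^3$ centered at $p_\nu$, with $\bar z=y+O(\|y\|^2)$, in which
$\ell=L(z)=J(z)+l\cdot z$ and $l\to0$. Along rotations about $-l/2$, the function
$f$ is nonnegative and has second derivative $O(\lmd)$. Its ordinary second
derivatives are bounded. So, on a fixed ball,
\[
\lmd\|(z+l/2)\times\nabla\varphi\|^2\lesssim f,\qquad \|\nabla f\|^2\lesssim f .
\]
Let $\rho$ be the vector of all products of a coordinate $z_i$ with an entry of
$(z+l/2)\times\nabla\varphi$ or of $\nabla f$. By Lemma~\ref{lem:jac}, $\bar\rho$
has an isolated complex zero at the origin. On a smaller fixed ball,
\[
f_1:=f-\lmd\|\rho\|^2=L^2+\lmd\varphi_1\ge0,\qquad
\bar\varphi_1=-c+O(\|z\|^4).
\]

{\it Step 3: an analytic sum of squares.} Let $\mc B_k$ be the Banach space of
real power series of order at least $k$ with summable coefficients. Let
$\theta>0$ be small and fixed. After a fixed dilation of $z$, and multiplication
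of $f,\ell,\lmd,\rho$ by constants, we may assume that $\varphi_1$ is within
$\theta^2$ of $-c$ in $\mc B_2$, and that $\lmd,\|l\|\le\theta^2$.

For $\xi,\zeta\in\mc B_1^3$, let $R(\xi)$ be the exponential of the skew matrix
$\xi\times{}$, and put
\[
Z=R(\xi)(z+l/2)-l/2+\lmd\zeta,\qquad
\omega=2\zeta\cdot R(\xi)(z+l/2)+\lmd\,\zeta\cdot\zeta .
\]
Then $L(Z)=L(z)+\lmd\omega$. So, for a polynomial $\Psi$, the identity
$f_1=L(Z)^2+\lmd\Psi(Z)$ is equivalent to
\begin{equation}\label{eq:ift}
\Psi(Z)+2L(z)\omega+\lmd\omega^2=\varphi_1 .
\end{equation}
Fix a quartic form $H$ with $\chi(H)=1$. For a symmetric matrix $D$ with
$\|D\|\le\theta$, we look for a solution with
\[
\Psi=\Pi+\mv^TD\mv+\mu H,
\]
where $\mu\in\re$ and $\Pi$ has terms of degrees two and three. The left side of
\eqref{eq:ift} is an analytic map into $\mc B_2$. At the point where $\Pi=-c$ and
all other variables vanish, its derivative in $(\xi,\zeta,\Pi,\mu)$ is
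\[
-\xi\cdot(z\times\nabla c)+4J\,z\cdot\zeta+\dot\Pi+\mu H .
\]
By Lemma~\ref{lem:jac} this has a bounded right inverse. The implicit function
theorem gives a solution, continuous in $D$, with $\xi,\zeta,\Pi+c=O(\theta)$.
Applying $\chi$ to \eqref{eq:ift} gives
\[
\mu+\chi(\mv^TD\mv)=O(\theta^2).
\]

Let $\gamma$ be the largest number for which $F=L^2+\lmd(\Pi-\gamma J)$ is
nonnegative on $\re^3$. Polar coordinates show that $\gamma$ is continuous in
$D$. It is bounded above by letting $z\to0$ in the plane $l\cdot z=0$. It is
bounded below because $L^2+\lmd\Pi\ge0$ for $\|z\|\ge1$. By
Theorem~\ref{thm:hil}(i), and since $F(0)=0$, we have $F=\mv^TG\mv$ for some
$G\succeq0$.

Associate with $D$ the set of symmetric matrices $D'$ such that
\[
\|D'\|\le\theta,\qquad \chi(\mv^TD'\mv)=\mu+\chi(\mv^TD\mv),\qquad
-\tfrac12G\preceq\lmd D'\preceq\tfrac12G
\]
for at least one such $G$. These sets are convex and have a closed graph. By
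Lemma~\ref{lem:est}(iii), they are nonempty if $\theta$ was chosen small enough.
Kakutani's theorem gives a fixed point $D$, at which $\mu=0$. Thus
\begin{equation}\label{eq:an}
f_1=\mv(Z)^T(G+\lmd D)\mv(Z)+\lmd\gamma J(Z).
\end{equation}

We claim $\gamma\ge0$. Otherwise \eqref{eq:an} and $f_1\ge0$ give
$\frac32F\ge\lmd|\gamma|J$ on a fixed ball, because $\bar Z$ is a local
coordinate system. Outside that ball, $F/J$ is bounded away from zero for large
$\nu$, since $F\to J^2$. This contradicts the maximality of $\gamma$.

{\it Step 4: the ideal of the squares.} Write $G=\Gamma^T\Gamma$, apply
Lemma~\ref{lem:est} to $F$, and rotate $Z$ accordingly. Put
$\mathbf k=(\ell,\eps_1Z_1,\eps_2)^T$. Let $B$ be the matrix over $\mc A$ with
three columns given by
\[
B=\begin{bmatrix}
v& b_1(Z)& b_2(Z)+(\lmd/\eps_2)\,\omega v\\
0&0&(\sqrt\lmd/\eps_2)\,\rho\\
\eps_1Z_1&-\ell&0\\
\eps_2&0&-\ell\\
0&\eps_2/\eps_1&-Z_1
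\end{bmatrix},
\qquad\text{so that}\qquad
B\mathbf k=\begin{bmatrix}s(Z)\\ \sqrt\lmd\,\rho\\0\\0\\0\end{bmatrix}.
\]
We claim that $\bar B$ has rank three at every complex point near $p$ other than
$p$. Let $\bar Bt=0$ at such a point, and note that $\bar\ell=J(\bar Z)$.

If $\bar\ell\neq0$, the third and fourth rows make $t$ a multiple of
$\bar{\mathbf k}$. Since $\bar s\cdot\bar s=\bar\ell^2\ne0$, the first block
gives $t=0$. If $\bar\ell=0$, then $(\bar Z_2,\bar Z_3)\neq0$, and there are two
cases.
\begin{itemize}
\item Suppose $\sqrt\lmd/\eps_2$ has a nonzero limit. The second block gives
$t_3=0$. If $\eps_2/\eps_1$ has a nonzero limit, the last row gives $t_2=0$.
Otherwise $a/\eps_1\to0$, and the components of the first block along $w_{12}$
and $w_{13}$ give $\bar Z_2t_2=\bar Z_3t_2=0$. So again $t_2=0$.
\item Suppose $\sqrt\lmd/\eps_2\to0$. By Lemma~\ref{lem:est}(i), $a$ does not
contribute to $\bar B$. The components along $w_{12}$ and $w_{13}$ give $t_2=0$.
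The component along $w_{23}$ and the last row give
$\bar Z_2\bar Z_3t_3=\bar Z_1t_3=0$. Since $J(\bar Z)=0$ and $\bar Z\ne0$, we get
$t_3=0$.
\end{itemize}
In both cases the first block then gives $t_1=0$. This proves the claim. Apply
Lemma~\ref{lem:alg} to the $3\times3$ minors of $B$ to obtain $\pi_i$ and $\fp$.

{\it Step 5: passing to polynomials.} Choose $\tau\in\mc R$ with
$\tau\equiv Z_1$ modulo $\fp\mc A$, and put $Z'=(\tau,Z_2,Z_3)$. Replace $Z$ by
$Z'$ in $B$ and $\mathbf k$, keeping $\ell,\omega,\rho$ unchanged. By Nakayama's
lemma the ideal of minors does not change. Let $K\subseteq\mc R$ be generated by
the entries of the new $\mathbf k$. Since $\lmd\le\eps_2^2$, we have
$\lmd\in K^2$ and $f\in K^2$.

The first block of $B\mathbf k$ is now $s'=vL(Z)+b(Z')=\Gamma\mv'$. Here $\mv'$
is $\mv(Z')$ with $L(Z)-L(Z')$ added to the entry $Z_3^2$, so
$\mv'\equiv\mv(Z)$ modulo $\fp\mc A$. We have
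\[
\|s'\|^2=L(Z)^2+\lmd(\Pi-\gamma J)(Z')+2\big(L(Z)-L(Z')\big)\,v\cdot b(Z').
\]
By Lemma~\ref{lem:est}(ii), this is congruent to $F(Z)$ modulo $\fp K^2\mc A$.
Write $\lmd D=\Gamma^T\Delta\Gamma$ with $-I/2\preceq\Delta\preceq I/2$. Then
\eqref{eq:an} gives
\[
f\equiv\|(I+\Delta)^{1/2}s'\|^2+\lmd\gamma J(Z)+\lmd\|\rho\|^2
\pmod{\fp K^2\mc A}.
\]
The right side is $\|\Lambda\mathbf k\|^2$ for a matrix $\Lambda$ over $\mc A$.
The ideal generated by the entries of $\Lambda\mathbf k$ contains those of
$B\mathbf k$. By Cramer's rule it contains all products $\pi_i\mathbf k_j$.

Let $\mathbf b$ be the vector of all $\pi_i^2\mathbf k_j$. Then
$\mathbf b=Y\Lambda\mathbf k$ for a matrix $Y$ over $\mc A$ with $\bar Y(p)=0$.
Hence
\[
\|\Lambda\mathbf k\|^2=\|\Lambda_1\mathbf k\|^2+\|\mathbf b\|^2,\qquad
\Lambda_1=(I-Y^TY)^{1/2}\Lambda .
\]
Choose $\Lambda_2$ over $\mc R$ congruent to $\Lambda_1$ modulo $\fp\mc A$, and
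put $\mathbf a=\Lambda_2\mathbf k$. By Lemma~\ref{lem:alg}(iii),
\[
f-\|\mathbf a\|^2-\|\mathbf b\|^2\in K^2\cap\fp K^2\mc A=\fp K^2 .
\]
Each generator $\pi_i^5\mathbf k_j\mathbf k_{j'}$ of $\fp K^2$ is $\pi_i$ times a
product of two entries of $\mathbf b$. This gives \eqref{eq:goal}.
\end{proof}

\begin{exm}
Let $g=1-x_1^4-\cdots-x_n^4$. By Lemma~\ref{lem:ord}, almost every point of
$E(g)$ is ordinary, and by convexity its curvature is then definite. At such a
point, and for small $\delta$, a moment relaxation of one fixed order, localized
near the point, certifies all of $\mc F_\delta$ when $n=4$. When $n\ge5$, no cone
of valid quadratic inequalities that is a spectrahedral shadow contains
$\mc F_\delta$. \qed
\end{exm}

\end{document}
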